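\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\core}{\Gamma_{\rm core}}
\newcommand{\hull}{\Gamma_{\rm hull}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Holes in the Conformal Sets of Sparse Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The full conformal set of an $\ell_1$-regularized regression can have holes, yet it is usually reported as an interval, obtained by filling the holes or by assuming that there are none. We determine how much probability is at stake. Suppose that the model selects $s$ variables on average and that the labels carry Gaussian noise. We prove that the next label falls in the convex hull of the conformal set, computed over the range of the $n$ observed labels, but outside its central component, with probability at most $(\sqrt{s}+O(\sqrt{\log n}))^2/(n+1)$. This holds for quadratic, robust and asymmetric losses, in any dimension, with no condition on the design and no stability assumption. The leading term $s/(n+1)$ is sharp, including its constant. Hence bisection, which needs logarithmically many fits, has nearly nominal coverage whenever the fit is sparse. Without sparsity, there are i.i.d.\ data for which the central component has coverage near zero while the hull has coverage near one. We also show that the quantile losses are the only convex losses that never create holes.
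\end{abstract}

\section{Introduction}

A prediction is most useful when it comes with a range of plausible values. Given observations $(x_1,y_1),\dots,(x_n,y_n)$ and a new input $x_{n+1}$, full conformal prediction \citep{VGS05} tries each candidate $z$ for the unknown label $y_{n+1}$. It refits the model with $(x_{n+1},z)$ included, computes the residuals $r_1(z),\dots,r_{n+1}(z)$, and returns
\begin{equation}\label{eq:gamma}
\Gamma=\big\{z:\ |r_i(z)|\ge |r_{n+1}(z)| \text{ for at least } \lfloor\alpha(n+1)\rfloor \text{ indices } i\le n\big\}\enspace.
\end{equation}
For exchangeable data, $\Gamma$ contains $y_{n+1}$ with probability at least $1-\alpha$.

All the residuals move with $z$, so $\Gamma$ need not be an interval. This possibility drives the cost of the method. If $\Gamma$ is an interval, bisection finds its endpoints in a few fits \citep{NT23}. For sparse generalized linear models, \citet{GNH23} avoid that assumption: they trace the whole solution path and record every change of rank. Their algorithm then returns only the smallest and the largest accepted candidates, so any holes it has found are filled. We ask what lies between the two approaches. \emph{How much probability separates the convex hull of $\Gamma$ from the component of $\Gamma$ around the point prediction?}

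\paragraph{Contributions}
The answer is the fraction of the degrees of freedom used by the fit. Let $\hull$ and $\core$ be the two intervals, computed over the range of the observed labels, and let $s$ be the expected number of selected variables. Theorem~\ref{thm:upper} gives
\begin{equation}\label{eq:main}
\Pp\big(y_{n+1}\in\hull\setminus\core\big)\le\frac{(\sqrt s+2\sqrt{\kappa\Lambda})^2}{n+1}\enspace.
\end{equation}
Here $\kappa$ measures the regularity of the label density, and $\Lambda$ the asymmetry of the loss. We have $\kappa=1$ for uniform labels, $\kappa=O(\log n)$ for Gaussian noise, and $\Lambda=1$ for every even loss. The design, the dimension and the regularization parameter enter only through $s$. Theorem~\ref{thm:lower} shows that the leading term is attained when $s$ is any fixed fraction of $n$, and also when $\log n\ll s\ll n$. As a consequence of \eqref{eq:main}, we obtain a finite-sample guarantee for bisection that does not assume $\Gamma$ to be an interval. Finally, Proposition~\ref{prop:pinball} identifies all convex losses for which $\Gamma$ is always an interval.

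\paragraph{Related Works}
Holes, and the practice of filling them, already appear in ridge regression \citep{VGS05}. The closest results give sufficient conditions for their absence under the quadratic loss. For least squares, \citet{VSMX19} show that ranks are monotone if the test point has leverage below $1/2$. For the Lasso, \citet{Lei19} shows that $\Gamma$ is an interval if the cross-leverages are small for every active set along the path. Our bound allows holes and controls their probability. It covers non-quadratic losses, and it involves the active set only at the true labels.

Path-following methods for general losses are developed by \citet{NT19}, \citet{GNH23} and \citet{Li24}. The shortcuts of \citet{Ndiaye22} and \citet{Amann25} rely on algorithmic stability. The correction of \citet{BZB26} needs no stability, but it refits with each observation left out and guarantees $1-2\alpha$.

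Our proofs borrow two classical tools. One is the link between leverage and the size of the active set \citep{ZHT07,TT12}. The other is the covering argument behind the one-dimensional Hardy--Littlewood maximal inequality.

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$, and $|I|$ for the length of an interval. The matrix $X\in\R^{(n+1)\times p}$ has rows $x_1,\dots,x_{n+1}$, and $X_A$ consists of its columns indexed by $A$. We set $y(z)=(y_1,\dots,y_n,z)$. The level $\alpha\in(0,1)$ is fixed, and we assume $k=\lfloor\alpha(n+1)\rfloor\ge1$.

\section{Sparse Generalized Linear Models}

Fix $\lambda>0$ and a convex loss $\rho\ge0$ with $\rho(0)=0$. For each candidate $z$, let
\begin{equation}\label{eq:primal}
\beta^\star(z)\in\argmin_{\beta\in\R^p}\ \sum_{i=1}^{n+1}\rho\big(y_i(z)-x_i^\top\beta\big)+\lambda\|\beta\|_1,
\qquad r(z)=y(z)-X\beta^\star(z)\enspace.
\end{equation}
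The position of the test residual among the others is described by
\[
N(z)=\#\{i\le n:|r_i(z)|\ge|r_{n+1}(z)|\},\qquad
N^>(z)=\#\{i\le n:|r_i(z)|>|r_{n+1}(z)|\}\enspace.
\]
Thus $\Gamma=\{z:N(z)\ge k\}$. We call its points \emph{accepted} and all other points \emph{rejected}. A rejected point has $r_{n+1}(z)\neq0$.

\subsection{Assumptions and Properties}

Except in Proposition~\ref{prop:pinball}, we assume that $\rho$ is continuously differentiable, and that $\rho''$ exists and is continuous and positive on $\R\setminus\{0\}$. This includes the power losses $|u|^q$ with $q>1$ and the Linex losses $e^{\gamma u}-\gamma u-1$ with $\gamma\ne0$. By strict convexity, $r(z)$ is unique even if $\beta^\star(z)$ is not. We write $\psi=\rho'$ and $\theta_i(z)=\psi(r_i(z))$. The optimality condition is
\begin{equation}\label{eq:kkt}
X^\top\theta(z)\in\lambda\,\partial\|\cdot\|_1(\beta^\star(z))\enspace.
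\end{equation}
Let $\hat z$ be the prediction at $x_{n+1}$ of a model fitted on the first $n$ observations. That model satisfies \eqref{eq:kkt} at $z=\hat z$, so $r_{n+1}(\hat z)=0$.

\begin{lem}\label{lem:basic}
Let $\Delta$ denote increments between two candidates. Then
\begin{equation}\label{eq:basic}
\sum_{i=1}^{n+1}\Delta\theta_i\,\Delta r_i\le\Delta\theta_{n+1}\,\Delta z\enspace,
\end{equation}
and every term on the left is nonnegative. The path $r$ is continuous, and $r_{n+1}$ is nondecreasing and $1$-Lipschitz.
\end{lem}

\begin{defi}
The active set is $A(z)=\{j\in[p]:|X_j^\top\theta(z)|=\lambda\}$. Let $D(z)$ be the diagonal matrix with entries $\rho''(r_i(z))$ where $r_i(z)\ne0$, and $0$ elsewhere. The \emph{leverage} $h_i(z)$ is the $i$-th diagonal entry of the orthogonal projector onto the column space of $D(z)^{1/2}X_{A(z)}$.
\end{defi}

The leverages sum to at most $\rank X_{A(z)}$. Under the full-rank and qualification conditions of \citet{GNH23}, this rank is the number of selected variables. We work with the rank and need neither condition.

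\begin{lem}\label{lem:slope}
For almost every $z$ with $r_{n+1}(z)\ne0$, we have $r_{n+1}'(z)\ge1-h_{n+1}(z)$.
\end{lem}

All proofs are in the appendix.

\section{Ranks Along the Solution Path}

\subsection{Losses Without Holes}

We first determine when holes can occur. In the next statement the residuals may fail to be unique, and we reject a candidate as soon as one minimizer rejects it.

\begin{prop}\label{prop:pinball}
Fix $n$ and $\alpha$, and let $\rho:\R\to[0,\infty)$ be convex with $\rho(0)=0$. The set $\Gamma$ is an interval for all data and all $\lambda>0$ if and only if $\rho(u)=a\,u_++b\,(-u)_+$ for some $a,b\ge0$.
\end{prop}

Sufficiency comes from a classical property of quantile regression: the fit does not change when a label moves farther from it \citep{KB78}. Every other convex loss creates holes, already with one feature.

\subsection{The Cost of Overtaking}

As $z$ moves away from $\hat z$, the test residual grows in absolute value. A hole can therefore close only if other residuals overtake it. The next lemma shows that this forces the test residual to move slowly.

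\begin{lem}\label{lem:overtake}
Suppose that $t=r_{n+1}(z)$ and $t'=r_{n+1}(z')$ have the same sign, with $0<|t|\le|t'|$. Let $\Lambda\ge1$ satisfy $\rho''(u)\le\Lambda\rho''(-u)$ for $0<|u|\le|t'|$. If $N(z')-N^>(z)\ge m\ge0$, then
\[
|t'-t|\le\frac{\Lambda}{m+\Lambda}\,|z'-z|\enspace.
\]
\end{lem}

No smoothness or strong convexity constant appears. An overtaking residual passes through all the values that the test residual visits, up to sign. It meets the same curvature, which then cancels from \eqref{eq:basic}.

\section{Conformal Intervals for Sparse GLM}

Following \citet{Lei19} and \citet{GNH23}, we search over $W=[z_{\min},z_{\max}]$, the range of $y_1,\dots,y_n$. For exchangeable data, $\Pp(y_{n+1}\notin W)\le2/(n+1)$. Let $z_0$ be the point of $W$ closest to $\hat z$.

\begin{defi}
The \emph{hull} is $\hull=\conv(\Gamma\cap W)$. The \emph{core} $\core$ is the connected component of $\Gamma\cap W$ that contains $z_0$. It is empty if $z_0$ is rejected.
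\end{defi}

The hull is the interval that the algorithm of \citet{GNH23} aims to compute. The core is what a homotopy returns if it starts at $z_0$ and stops at the first rejection on each side. Algorithm~\ref{alg} is the bisection of \citet{NT23}, with the endpoints rounded outward. Its output lies between the core and the hull, up to the tolerance.

\begin{algorithm}[h]
\caption{Bisection}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input Data:} $(x_i,y_i)_{i\le n}$, $x_{n+1}$, $\lambda$, $\alpha$, and a tolerance $0<\epsilon_{\rm tol}\le|W|$
\STATE Compute $z_0$. If $z_0$ is rejected, return $\emptyset$.
\FOR{each starting value $b\in\{z_{\min},z_{\max}\}$}
\STATE $a=z_0$
\WHILE{$b$ is rejected and $|b-a|>\epsilon_{\rm tol}$}
\STATE Fit the model at $z=(a+b)/2$. Set $a=z$ if $z$ is accepted, and $b=z$ otherwise.
\ENDWHILE
\ENDFOR
\STATE \textbf{Return:} the closed interval $\widehat\Gamma$ between the two final values of $b$
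\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We assume that $(x_i,y_i)_{i\le n+1}$ are exchangeable, and that $y_{n+1}$ has a conditional density $\varphi$ given $\mathcal F=\sigma(X,y_1,\dots,y_n)$. For constants $\kappa,\Lambda\ge1$, let $\mathcal E\in\mathcal F$ be an event on which
\begin{align}
|I|\,\sup_I\varphi&\le\kappa\int_I\varphi &&\text{for every interval } I\subset W\enspace,\label{eq:kappa}\\
\rho''(u)&\le\Lambda\,\rho''(-u) &&\text{for } 0<|u|\le B\enspace,\label{eq:Lambda}
\end{align}
where $B\ge0$ is defined by $k\min\{\rho(B),\rho(-B)\}=2\sum_{i\le n}\rho(y_i)$. If $\log\varphi$ is $\nu$-Lipschitz on $W$, then \eqref{eq:kappa} holds for $\kappa\ge1+\nu|W|$; see Appendix~\ref{app:gauss}. Every even loss satisfies \eqref{eq:Lambda} with $\Lambda=1$.

\begin{thm}\label{thm:upper}
Let $s=\E\rank X_{A(y_{n+1})}$. Then
\[
\Pp\big(y_{n+1}\in\hull\setminus\core\big)\le\varepsilon_n:=\frac{(\sqrt s+2\sqrt{\kappa\Lambda})^2}{n+1}+\Pp(\mathcal E^c)\enspace.
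\]
For any $\vartheta\in(0,1]$, the bound also holds with $\kappa$ replaced by $\kappa/\vartheta$ and $s$ replaced by the expected number of indices $i$ such that $h_i(y_{n+1})>1-\vartheta$.
\end{thm}

The proof has two cases. The rank of the true label is within $m$ of the threshold with probability at most $2m/(n+1)$. Otherwise, a label in $\hull\setminus\core$ is an endpoint of an interval on which $m$ residuals overtake. By Lemmas~\ref{lem:slope} and~\ref{lem:overtake}, the leverage is close to one on most of that interval. This is rare, because the expected leverage is at most $s/(n+1)$.

The second statement also covers dense fits. If all leverages at the true sample stay bounded away from one, the first term of the bound is $O(\kappa\Lambda/n)$, however many variables are selected.

\begin{cor}\label{cor:gauss}
Let the data be i.i.d.\ with $y=\mu(x)+\sigma\xi$, where $\sigma>0$, $\xi$ is standard Gaussian and independent of $x$, and $\E\exp(\mu(x)^2/M^2)\le2$. For a power loss or a Linex loss, we can take
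\[
\varepsilon_n\le\frac{\big(\sqrt s+C\sqrt{\log(n+1)}\big)^2}{n+1}\enspace,
\]
where $C$ depends only on $M$, $\sigma$, $\alpha$ and the loss.
\end{cor}

The function $\mu$ need not be linear, and the features need not have any moments.

\begin{cor}\label{cor:bisect}
Algorithm~\ref{alg} uses at most $4+2\lceil\log_2(|W|/\epsilon_{\rm tol})\rceil$ fits. Its output satisfies $\core\subset\widehat\Gamma\subset\hull+[-\epsilon_{\rm tol},\epsilon_{\rm tol}]$ and
\[
\Pp\big(y_{n+1}\in\widehat\Gamma\big)\ge1-\alpha-\frac2{n+1}-\varepsilon_n\enspace.
\]
Moreover, the coverage of $\hull$ exceeds that of $\Gamma$ by at most $\varepsilon_n$.
\end{cor}

\section{Worst-Case Examples}

We now show that each selected variable can cost a full $1/(n+1)$ of probability.

\begin{thm}\label{thm:lower}
Fix the loss, $\lambda>0$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Let $0<c_-<1-\alpha<c_+<1$. For all large $n$, there are a dimension $p$ and i.i.d.\ data, with $y$ uniform on $[0,1]$ and independent of $x$, such that
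\[
\Pp(y_{n+1}\in\core)\le c_-+\varepsilon,\qquad
\Pp(y_{n+1}\in\hull)\ge c_+-\varepsilon,\qquad
\frac{s}{n+1}\le c_+-c_-+\varepsilon\enspace.
\]
\item[(b)] Let $s_n\to\infty$ with $s_n=o(n)$. For all large $n$, there are exchangeable data with labels in $[0,1]$ that satisfy \eqref{eq:kappa} surely with $\kappa=1+4\log(n+1)$, and such that
\[
s\le s_n,\qquad \Pp\big(y_{n+1}\in\hull\setminus\core\big)\ge(1-\varepsilon)\frac{s_n}{n+1}\enspace.
\]
\end{enumerate}
\end{thm}

In these examples $B$ is bounded, so $\Lambda$ is a constant for the power and Linex losses. Part (a) has $\kappa=1$ and matches Theorem~\ref{thm:upper} when $s$ is proportional to $n$. Part (b) matches it when $\log n\ll s\ll n$. In part (a), the probability $s/(n+1)$ can be divided in any feasible way between undercoverage of the core and overcoverage of the hull. Taking $c_-$ near $0$ and $c_+$ near $1$ shows that neither interval has a nontrivial calibration guarantee in general.

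In the construction, the fit shrinks about $s$ residuals to almost the same value, and the conformal threshold lies inside this cluster. The order within the cluster oscillates rapidly with the sum of the labels in it. Moving one label therefore makes $\Gamma$ a fine comb.

\section{Conclusion}

Holes can occur for every convex loss other than a quantile loss. With noisy labels, their worst-case effect on coverage is, to first order, the number of selected variables divided by the sample size. For sparse fits, tracing the path and running a bisection thus give intervals with nearly the same coverage.

Our analysis concerns exact minimizers and does not account for optimization or linearization error. The worst-case designs have many more features than observations. We do not know whether the constant remains sharp for i.i.d.\ data when $s$ is of order $\sqrt n$ or smaller, since our examples in that range are only exchangeable.

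\appendix

\section{Proofs for Properties of the Path}

\subsection{Proof of Lemma~\ref{lem:basic}}

The subdifferential of a convex function is monotone, so \eqref{eq:kkt} gives $\langle\Delta\theta,X\Delta\beta^\star\rangle\ge0$. Substituting $X\Delta\beta^\star=\Delta z\,e_{n+1}-\Delta r$ yields \eqref{eq:basic}. The terms on the left are nonnegative because $\psi$ is increasing.

Keeping only the last term gives $0\le\Delta\theta_{n+1}\Delta r_{n+1}\le\Delta\theta_{n+1}\Delta z$. Since $\psi$ is strictly increasing, $\Delta r_{n+1}$ lies between $0$ and $\Delta z$. Now fix one candidate and let $\Delta z\to0$. The right side of \eqref{eq:basic} tends to $0$, and hence so does each $\Delta\theta_i\Delta r_i$. Strict monotonicity of $\psi$ forces $\Delta r_i\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:slope}}

The map $A(\cdot)$ takes finitely many values, and a subset of $\R$ has at most countably many isolated points. So for almost every $z$, the derivative $r'_{n+1}(z)$ exists and there is a sequence $z'\to z$ with $z'\ne z$ and $A(z')=A(z)$. Fix such a $z$ with $r_{n+1}(z)\neq0$.

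Along the sequence, let $v=X\Delta\beta^\star/\Delta z$. Both minimizers are supported in $A(z)$, so $v$ belongs to the column space of $X_{A(z)}$. Also $\Delta r=\Delta z\,(e_{n+1}-v)$, and $0\le v_{n+1}\to1-r'_{n+1}(z)$.

Let $P=\{i:r_i(z)\ne0\}$ and $D=D(z)$. For $i\in P$, continuity of $r$ and the mean value theorem give $\Delta\theta_i=d_i\Delta r_i$ with $d_i\to D_{ii}>0$. We drop the terms $i\notin P$ from \eqref{eq:basic}, divide by $(\Delta z)^2$ and expand, which gives
\[
\sum_{i\in P}d_iv_i^2\le d_{n+1}v_{n+1}\enspace.
\]
Let $\Pi$ be the projector that defines the leverages. It fixes $D^{1/2}v$, so by Cauchy--Schwarz,
\[
D_{n+1,n+1}v_{n+1}^2=\langle\Pi e_{n+1},D^{1/2}v\rangle^2\le h_{n+1}(z)\sum_{i\in P}D_{ii}v_i^2\le(1+o(1))\,h_{n+1}(z)\,D_{n+1,n+1}v_{n+1}\enspace.
\]
Thus $v_{n+1}\le(1+o(1))h_{n+1}(z)$, and we pass to the limit. \qed

\subsection{Proof of Proposition~\ref{prop:pinball}}

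Suppose that $\rho$ is linear on each half-line and that a minimizer $\beta$ rejects $z$. Its test residual is nonzero, say positive. For $z'>z$, the subdifferential of $\rho$ at the test residual is unchanged. So $\beta$ is still optimal, and it rejects $z'$. The complement of $\Gamma$ is therefore a union of half-lines, and $\Gamma$ is an interval.

Conversely, suppose that $\rho$ is not linear on one of the half-lines. After a change of signs, this is $[0,\infty)$. For each slope $a$ strictly between $\rho'(0+)$ and $\rho'(+\infty)$, the set $\{t:a\in\partial\rho(t)\}$ is a nonempty subset of $(0,\infty)$. It is a single point for all but countably many $a$. Choose two such slopes $0<a_1<a_2$, with points $0<t_1\le t_2$. Choose $t_3>t_2$ and $a_3\in\partial\rho(t_3)$, and set $\lambda=a_1$ and $c=(a_2-a_1)/a_3$.

Take $p=1$, $x_{n+1}=1$ and $(x_1,y_1)=(-c,0)$. All other observations have $x_i=0$. Among them, $k-1$ have label $t_3$ and $n-k$ have label $0$. We examine three increasing candidates.
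\begin{itemize}
\item At $z=0$, the only minimizer is $\beta=0$. The test residual vanishes, so $z$ is accepted.
\item At $z=t_1$, the subgradients $(\theta_1,\theta_{n+1})=(0,a_1)$ certify that $\beta=0$ is optimal. Then $r_1=0<t_1=r_{n+1}$, so $N(z)=k-1$.
\item At $z=t_2+t_3/c$, the subgradients $(a_3,a_2)$ certify that $\beta=t_3/c$ is optimal, because $a_2-ca_3=\lambda$. Then $r_1=t_3>t_2=r_{n+1}$, so $N(z)=k$.
\end{itemize}
In the last two cases the minimizer is also unique. Indeed, a dual certificate is valid for every minimizer, and $\theta_{n+1}\in\partial\rho(z-\beta)$ determines $\beta$. Hence $\Gamma$ is not an interval. \qed

\subsection{Proof of Lemma~\ref{lem:overtake}}

We may assume $t\neq t'$. At least $N(z')-N^>(z)\ge m$ indices $i\le n$ satisfy both $|r_i(z)|\le|t|$ and $|r_i(z')|\ge|t'|$. For each of them, the segment from $r_i(z)$ to $r_i(z')$ contains either the segment from $t$ to $t'$ or the segment from $-t$ to $-t'$. Integrating $\rho''$ over that segment gives
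\[
|\Delta r_i|\ge|t'-t|,\qquad|\Delta\theta_i|\ge|\Delta\theta_{n+1}|/\Lambda\enspace.
\]
Keeping these terms and the last one in \eqref{eq:basic}, we obtain
$(1+m/\Lambda)\,|\Delta\theta_{n+1}|\,|t'-t|\le|\Delta\theta_{n+1}|\,|z'-z|$.
It remains to divide by $|\Delta\theta_{n+1}|>0$. \qed

\section{Proofs for the Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $\vartheta\in(0,1]$ and define
\[
g(h)=\Big(1-\frac{1-h}{\vartheta}\Big)_+,\qquad
\bar s=\E\sum_{i=1}^{n+1}g\big(h_i(y_{n+1})\big),\qquad
c=\frac{2\kappa\Lambda}{\vartheta},\qquad
m=\Big\lfloor c+\sqrt{c\bar s/2}\Big\rfloor\enspace.
\]
We prove the bound $(\sqrt{\bar s}+\sqrt{2c})^2/(n+1)+\Pp(\mathcal E^c)$. This gives both statements, because $g(h)=h$ when $\vartheta=1$, and $g(h)\le\mathbf 1\{h>1-\vartheta\}$ on $[0,1]$ in general. Note that $m\ge2$.

Call a closed interval $I\subset W$ of positive length \emph{flat} if $r_{n+1}$ does not vanish on $I$ and
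\[
\int_Ir_{n+1}'\le\frac{\Lambda}{m+1}\,|I|\enspace.
\]
Let $\mathcal H$ be the union of the flat intervals. It is determined by $\mathcal F$.

\paragraph{Step 1: accepted candidates have bounded residuals.}
For $z\in W$, convexity gives $\rho(z)\le\sum_{i\le n}\rho(y_i)$. Comparing with $\beta=0$ in \eqref{eq:primal}, we get $\sum_i\rho(r_i(z))\le2\sum_{i\le n}\rho(y_i)$. If $z$ is accepted, then $k$ residuals are at least $|r_{n+1}(z)|$ in absolute value. Hence $|r_{n+1}(z)|\le B$. On $\mathcal E$, the condition on $\Lambda$ in Lemma~\ref{lem:overtake} therefore holds whenever $z'\in\Gamma\cap W$.

\paragraph{Step 2: a rank far from the threshold forces a flat interval.}
Write $y=y_{n+1}$. Order the absolute residuals at $z=y$, breaking ties uniformly at random, and let $U$ be the number of observations ranked above the test point. By exchangeability, $U$ is uniform on $\{0,\dots,n\}$. Moreover $N^>(y)\le U\le N(y)$.

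Suppose that $\mathcal E$ holds and $y\in\hull\setminus\core$. We treat $y\ge z_0$, the other case being symmetric. Almost surely $y$ is not an endpoint of $\hull$, so there is an accepted $z^+\in W$ with $z^+>y$. Since $y\notin\core$, there is a rejected $z^-\in[z_0,y]$. From $z_0<z_{\max}$ we get $\hat z\le z_0$. Thus $r_{n+1}(z^-)$ is nonnegative, and it is nonzero because $z^-$ is rejected. So $r_{n+1}$ is positive and nondecreasing on $[z^-,z^+]$. We apply Lemma~\ref{lem:overtake} in two cases.
\begin{itemize}
\item If $U\le k-m$, then $N(z^+)-N^>(y)\ge k-U\ge m$. So $[y,z^+]$ is flat.
\item If $U\ge k+m-1$, then $y$ is accepted, $z^-<y$, and $N(y)-N^>(z^-)\ge U-(k-1)\ge m$. So $[z^-,y]$ is flat.
\end{itemize}
At most $2m-2$ values of $U$ remain. Therefore
\begin{equation}\label{eq:split}
\Pp\big(y\in\hull\setminus\core\big)\le\frac{2m-2}{n+1}+\E\Big[\mathbf 1_{\mathcal E}\int_{\mathcal H}\varphi\Big]+\Pp(\mathcal E^c)\enspace.
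\end{equation}

\paragraph{Step 3: flat intervals have small probability.}
Condition on $\mathcal F$ and suppose that $\mathcal E$ holds. Let $O$ be a finite union of flat intervals. After discarding redundant intervals, each point lies in at most two of them. Since $r_{n+1}'\ge0$, condition \eqref{eq:kappa} gives
\[
\int_Or_{n+1}'\,\varphi\le\sum_I\frac{\Lambda\,|I|}{m+1}\sup_I\varphi\le\frac{\kappa\Lambda}{m+1}\sum_I\int_I\varphi\le\frac{2\kappa\Lambda}{m+1}\int_O\varphi\enspace.
\]
By Lemma~\ref{lem:slope}, we have $1\le g(h_{n+1})+r_{n+1}'/\vartheta$ almost everywhere on $O$. Hence
\[
\int_O\varphi\le\int_\R g(h_{n+1})\,\varphi+\frac{c}{m+1}\int_O\varphi\enspace,
\]
and, since $m+1>c$,
\begin{equation}\label{eq:cover}
\int_O\varphi\le\Big(1+\frac c{m+1-c}\Big)\,\E\big[g(h_{n+1}(y))\mid\mathcal F\big]\enspace.
\end{equation}
Let $\mathcal H^\circ$ be the union of the interiors of the flat intervals. Each compact subset of $\mathcal H^\circ$ lies in some $O$. Each point of $\mathcal H\setminus\mathcal H^\circ$ is an endpoint of a component of $\mathcal H^\circ$, so there are at most countably many. Thus \eqref{eq:cover} holds with $\mathcal H$ in place of $O$.

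\paragraph{Step 4: conclusion.}
Permuting the observations permutes the leverages, so $\E\,g(h_{n+1}(y))=\bar s/(n+1)$. The choice of $m$ gives $m+1-c>\sqrt{c\bar s/2}$ and $2m\le2c+\sqrt{2c\bar s}$. The first two terms of \eqref{eq:split}, multiplied by $n+1$, therefore sum to at most
\[
2m+\bar s+\frac{c\bar s}{m+1-c}\le2c+2\sqrt{2c\bar s}+\bar s=\big(\sqrt{\bar s}+\sqrt{2c}\big)^2\enspace.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

If $\log\varphi$ is $\nu$-Lipschitz on an interval $I$, then
\[
\int_I\varphi\ge\sup_I\varphi\int_0^{|I|}e^{-\nu u}\,du\ge\frac{|I|\,\sup_I\varphi}{1+\nu|I|}\enspace,
\]
where we used $1-e^{-a}\ge a/(1+a)$. This proves the claim made after \eqref{eq:Lambda}.

Let $R=2(M+\sigma)\sqrt{\log(n+1)}$. By a union bound, with probability $1-O(1/n)$, the numbers $y_1,\dots,y_n$ and $\mu(x_{n+1})$ all lie in $[-R,R]$. Then $|W|\le2R$ and $\log\varphi$ is $(2R/\sigma^2)$-Lipschitz on $W$. So \eqref{eq:kappa} holds with $\kappa=1+4R^2/\sigma^2$.

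For a power loss, take $\Lambda=1$. For a Linex loss, $\E\rho(y)^2$ is bounded in terms of $M$, $\sigma$ and $\gamma$. By Chebyshev's inequality, $\sum_{i\le n}\rho(y_i)\le n(1+\E\rho(y))$ with probability $1-O(1/n)$. Since $k\ge\alpha(n+1)/2$, the number $B$ is then at most a constant $B_0$, and \eqref{eq:Lambda} holds with $\Lambda=e^{2|\gamma|B_0}$. Finally, $\Pp(\mathcal E^c)=O(1/n)$ is absorbed by increasing $C$. \qed

\subsection{Proof of Corollary~\ref{cor:bisect}}

One fit gives $\hat z$, three fits test $z_0$, $z_{\min}$ and $z_{\max}$, and every further fit halves a bracket. If $z_0$ is rejected, both $\core$ and $\widehat\Gamma$ are empty. Otherwise, each final $b$ is either rejected or an endpoint of $W$, so $\core\subset\widehat\Gamma$. Each final $b$ is also within $\epsilon_{\rm tol}$ of an accepted point of $W$, which gives the second inclusion. The coverage statements follow from $\core\subset\Gamma\cap W\subset\hull$, from $\Pp(y_{n+1}\in\Gamma\cap W)\ge1-\alpha-2/(n+1)$, and from Theorem~\ref{thm:upper}. \qed

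\section{Details on the Worst-Case Examples}

\subsection{The Design}

The parameters are a level $t\in(0,1)$, integers $G,J,L$, and small numbers $\eta,\delta>0$. Let $\pi^1,\pi^2,\ldots\in\R^G$ run periodically through $e_1,-e_1,\dots,e_G,-e_G$. For $l\in[L]$, define $u^l=(u^l_0,\dots,u^l_G)$ by
\[
u_0^l=\psi(t)-\delta\eta\,l^2/2,\qquad u_g^l=\psi(t)+\delta\,l+\delta^2\pi^l_g\quad(g\in[G])\enspace.
\]
We take $\delta$ small enough that all these entries lie in $(0,\psi(1))$. Let $K=\conv\{u^1,\dots,u^L\}$. The polyhedron $K-\R_+^{G+1}$ has $0$ in its interior, and its outer normals are nonnegative. So there is a finite set $\mathcal W\subset\R_+^{G+1}$ such that
\[
K-\R_+^{G+1}=\{u:\langle w,u\rangle\le1\text{ for all }w\in\mathcal W\}\enspace.
\]

The features are indexed by $(w,a_0,\dots,a_G)\in\mathcal W\times\{0,\dots,J\}^{G+1}$. A row is either \emph{null}, meaning $x=0$, or has an \emph{identity} $(g,a)\in\{0,\dots,G\}\times[J]$. We then say that it belongs to group $g$, and its entry for the feature $(w,a_0,\dots,a_G)$ is $\lambda w_g\mathbf 1\{a_g=a\}$.

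Suppose that the identities in the sample are distinct. For $\theta\in\R^{n+1}$ and a feature $j=(w,a_0,\dots,a_G)$,
\begin{equation}\label{eq:feature}
X_j^\top\theta=\lambda\sum_{g=0}^Gw_g\,\theta_{(g,a_g)}\enspace,
\end{equation}
where $\theta_{(g,a)}$ is the coordinate of the row with identity $(g,a)$, or $0$ if there is no such row. Maximizing over each $a_g$ shows that $\max_jX_j^\top\theta\le\lambda$ if and only if some $u\in K$ satisfies
\begin{equation}\label{eq:caps}
\theta_i\le u_g\quad\text{for every group $g$ and every row $i$ of that group.}
\end{equation}

\subsection{The Solution Path}

Let all entries of $y(z)$ lie in $[0,1]$. By Fenchel duality, $\theta(z)$ is the unique maximizer of
\[
\sum_i\big(\theta_i\,y_i(z)-\rho^*(\theta_i)\big)\quad\text{subject to}\quad\|X^\top\theta\|_\infty\le\lambda\enspace,
\]
where $\rho^*$ is the convex conjugate of $\rho$. The $i$-th summand is concave and is maximal at $\psi(y_i(z))$. For fixed $u\in K$, the maximizer under \eqref{eq:caps} is therefore $\theta_i=\min\{\psi(y_i(z)),u_g\}$ in group $g$, and $\theta_i=\psi(y_i(z))$ on null rows. This vector is nonnegative, and so is $X$, so the vector is dual feasible. Every dual feasible point satisfies \eqref{eq:caps} for some $u\in K$. It follows that
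\begin{equation}\label{eq:resid}
r_i(z)=\min\{y_i(z),\psi^{-1}(u_g)\}\ \text{ in group }g,\qquad r_i(z)=y_i(z)\ \text{ on null rows},
\end{equation}
where $u$ is any maximizer over $K$ of the resulting dual value $\Phi(u)$. The function $\Phi$ is concave. Since $(\rho^*)'=\psi^{-1}$, it is differentiable with
\begin{equation}\label{eq:grad}
\partial_g\Phi(u)=\sum_{i\text{ in group }g}\big(y_i(z)-\psi^{-1}(u_g)\big)_+\enspace.
\end{equation}

Call a row \emph{high} if its label exceeds $t$. Among the first $n$ rows, let $n_*$ count the high null rows, and let $n_g$ count the high rows of group $g$. Let $S$ be the sum of $(y_i-t)_+$ over the rows $i\le n$ of group $0$. Set $d=2G\eta(n+1)$.

\begin{lem}\label{lem:comb}
Fix distinct identities and labels in $(0,1)\setminus\{t\}$. Suppose that $z_{\min}<t$, that $S\ge(n+1)/(\eta L)$, and that
\begin{equation}\label{eq:counts}
n_*+n_g<k\le n_*+\sum_{g'\in[G]\setminus\{g\}}n_{g'}\qquad\text{for all }g\in[G]\enspace.
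\end{equation}
Then the following hold for all sufficiently small $\delta$.
\begin{enumerate}
\item[(i)] The rank of $X_{A(y_{n+1})}$ is at most the number of high non-null rows.
\item[(ii)] If $y_{n+1}<t$, it is accepted. If $y_{n+1}>t$ and the test row is null, it is rejected.
\item[(iii)] If the test row is in a group $g\ge1$ and $t+d<y_{n+1}<z_{\max}-d$, then $y_{n+1}\in\hull\setminus\core$.
\end{enumerate}
\end{lem}

\begin{proof}
As $\delta\to0$, the caps $\psi^{-1}(u_g)$ tend to $t$ uniformly over $u\in K$. So for small $\delta$, exactly the high non-null rows reach their cap in \eqref{eq:resid}.

(i) For an active feature, \eqref{eq:feature} gives $1=\sum_gw_g\theta_{(g,a_g)}\le\langle w,u\rangle\le1$. Thus $\theta_{(g,a_g)}=u_g$ whenever $w_g>0$. The column is therefore supported on rows that reach their cap.

(ii) If $y_{n+1}<t$, every high row has a larger residual than the test row, and there are at least $k$ high rows by \eqref{eq:counts}. If the test row is null and high, only high null rows can have a residual as large as its own. So $N(y_{n+1})\le n_*<k$.

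(iii) Let $T(z)$ be the sum of $(y_i(z)-t)_+$ over the rows of groups $1,\dots,G$, including the test row. On $(t,1)$, it is positive, at most $n+1$, and has slope one. Call $z\in(t,1)$ \emph{special} if $T(z)=\eta Sl$ for an integer $l$. The assumption on $S$ ensures that $l\in[L]$. Successive special points have successive indices $l$ and are $\eta S\le\eta n$ apart.

At a special point with index $l$, and for $l'\neq l$, formula \eqref{eq:grad} gives
\[
\lim_{\delta\to0}\frac1\delta\big\langle\nabla\Phi(u^l),u^{l'}-u^l\big\rangle=T(z)(l'-l)-\frac{\eta S}2(l'^2-l^2)=-\frac{\eta S}2(l'-l)^2<0\enspace.
\]
There are finitely many special points, and they do not depend on $\delta$. So for small $\delta$, concavity shows that $u^l$ maximizes $\Phi$ on $K$ at each of them. The test residual there equals $\psi^{-1}(u_g^l)$.

If $\pi^l=e_g$, group $g$ has the strictly largest cap. Then $N(z)=n_*+n_g$, and $z$ is rejected by \eqref{eq:counts}. If $\pi^l=-e_g$, all the other groups in $[G]$ have a larger cap than group $g$, and $z$ is accepted by \eqref{eq:counts}.

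The intervals $(t,t+d)$ and $(z_{\max}-d,z_{\max})$ lie in $W\cap(t,1)$, on opposite sides of $y_{n+1}$. Each contains $2G$ successive special points, and hence both an accepted and a rejected point. The accepted points show that $y_{n+1}\in\hull$. By \eqref{eq:resid}, $r_{n+1}$ is positive on $(0,1]$, so $\hat z\le0$ and $z_0=z_{\min}<t$. The rejected point in $(t,t+d)$ separates $y_{n+1}$ from $z_0$, so $y_{n+1}\notin\core$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We choose the parameters in the order $G$, $n$, $J$, $\eta$, $L$, $\delta$. The law of the identities and labels will not depend on $\eta$, $L$ or $\delta$. So by taking $\delta$ small at the end, we can make it as unlikely as we wish that the hypotheses of Lemma~\ref{lem:comb} hold while one of its conclusions fails.

\paragraph{Part (a).}
Let $t=c_-$ and $\omega=(c_+-c_-)/(1-c_-)$. Each row is null with probability $1-\omega$, and otherwise has a uniformly random identity. The labels are independent and uniform on $[0,1]$. By the law of large numbers,
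\[
\frac{n_*}n\to(1-\omega)(1-t)=1-c_+,\qquad\frac{n_g}n\to\frac{c_+-c_-}{G+1}\enspace.
\]
We have $1-c_+<\alpha<1-c_-$. So for large $G$, condition \eqref{eq:counts} holds with probability tending to one, as do $S>0$ and $z_{\min}<t$.

Take $G$ and then $n$ large. Take $J$ large enough that repeated identities are unlikely, then $\eta$ small, $L$ large and $\delta$ small. Outside an event of probability at most $\varepsilon$, the conclusions of Lemma~\ref{lem:comb} hold, the test row is not in group $0$, and
\[
y_{n+1}\in(z_{\min},z_{\max}-d)\setminus[t,t+d]\enspace.
\]
On this good event, (ii) and (iii) show that $y_{n+1}\in\core$ requires $y_{n+1}<t$, which has probability $c_-$. They also show that $y_{n+1}\in\hull$ whenever $y_{n+1}<t$ or the test row is non-null, which has probability $t+\omega(1-t)=c_+$. Finally, the rank is always at most $n+1$, so (i) gives
\[
\frac s{n+1}\le\omega(1-t)+\varepsilon=c_+-c_-+\varepsilon\enspace.
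\]

\paragraph{Part (b).}
Let $t=1/2$, $G\ge3$ and $J=\lfloor s_n/(G+1)\rfloor$. Form a list of $n+1$ rows that contains each of the $(G+1)J$ identities once, the other rows being null. Mark all the non-null rows and $k-2J$ of the null rows. For large $n$ this is possible and leaves some rows unmarked, because $s_n=o(n)$.

Draw the labels independently on $[0,1]$, with density proportional to $(n+1)^{4y}$ on marked rows and to $(n+1)^{-4y}$ on the others. Then permute the observations uniformly at random. The data are exchangeable, and $\varphi$ is a mixture of the two densities. So $\log\varphi$ is $4\log(n+1)$-Lipschitz on $[0,1]$, and \eqref{eq:kappa} holds with the stated $\kappa$. Since $X$ has at most $s_n$ nonzero rows, we have $s\le s_n$.

With probability $GJ/(n+1)$, the test row is in a group $g\ge1$. Condition on this event. Each label falls on its unlikely side of $1/2$ with probability at most $(n+1)^{-2}$. So with probability at least $1-1/(n+1)$, the high rows are exactly the marked ones. In that case $n_*=k-2J$, and each $n_{g'}$ equals $J$, except for $n_g=J-1$. Condition \eqref{eq:counts} then holds as soon as $G\ge4$, and we also have $S>0$ and $z_{\min}<t$. The test label is the largest among the marked rows with probability at most $1/(k-2J)$.

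Take $n$ large, then $\eta$ small, $L$ large and $\delta$ small. By Lemma~\ref{lem:comb}(iii), the conditional probability that $y_{n+1}\in\hull\setminus\core$ is at least $1-\varepsilon/2$. For $G$ and then $n$ large, we also have $GJ\ge(1-\varepsilon/2)s_n$. Multiplying the two bounds completes the proof. \qed

\end{document}
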